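\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Proj}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\maximize}{maximize}

\title{Resilient Constrained Reinforcement Learning:\\ A Short Proof of Last-Iterate Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the optimistic policy gradient method of Ding, Huan, and Ribeiro, which learns a policy together with a relaxation of its constraints. Their main theorem bounds the squared distance from the last iterate to the saddle points by $O(1/t)$, provided that all optimal policies have the same state visitation distribution. We give a short proof of a stronger conclusion without that proviso: the iterates converge to a single saddle point at a linear rate. The proof combines one identity for the update direction, an error bound obtained from the vertices of a polytope, and a tail sum of the standard inequality for optimistic steps. The stepsize only needs to be below $1/(2L)$ for a Lipschitz constant $L$. We bound $L$ explicitly, correcting two arithmetic slips in the original estimate.
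\end{abstract}

\section{INTRODUCTION}

In constrained reinforcement learning (RL), an agent maximizes a reward while keeping several utilities above given thresholds \citep{altman}. Thresholds chosen before training can be too costly to meet, or infeasible. \citet{dhr} therefore let the agent move them at a price, a formulation they call resilient constrained RL. Their main result (Theorem~4 there) concerns the resilient optimistic policy gradient primal-dual (ResOPG-PD) method. It states that the iterates themselves, and not only their averages, approach the saddle points of the Lagrangian at rate $O(1/t)$ in squared distance.

The original proof is long. It treats the policy, the relaxation, and the multiplier separately, and compares each step with a normalized duality gap. It then splits this gap between two partial saddle-point problems, imports an error bound for one of them, and solves a nonlinear recursion. We show that these steps can be avoided, and that the conclusion improves when they are.

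\paragraph{Contribution.} Our proof has three parts.
\begin{itemize}
\item One identity shows that the update direction is monotone if states are weighted by the visitation distribution of the policy it is compared with. All three variables are then handled as one vector.
\item The same identity bounds the distance to the saddle points linearly by a residual that can be read off the update rule. The polyhedral fact needed here has a four-line proof, which we include.
\item We contract the tail sum of the squared steps instead of a distance. This gives a linear rate. It also lets the norm change from one iteration to the next, so the optimal visitation distribution need not be unique.
\end{itemize}
Apart from elementary convexity, the proof uses two textbook facts on Markov decision processes (MDPs) and the minimax theorem. It covers the original stepsize range once two slips in one printed constant are corrected; Section~\ref{sec:step} makes this precise.

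\paragraph{Related Work.} The closest works are \citet{dhr} and \citet{dwzr}. The latter proves a linear rate for optimistic policy gradient with fixed constraints, building on \citet{wei}. We take the visitation-weighted norm from these two closest works. A related reweighting is used for Markov games by \citet{anagnostides}. Recent last-iterate results for constrained MDPs \citep{lu-al,lu-dd} concern augmented or regularized methods with fixed constraints. We know of no other analysis of ResOPG-PD.

Our tools are classical. The optimistic step is due to \citet{popov}, and Lemma~\ref{lem:step} is its usual analysis, as in \citet{hsieh}, written in a weighted norm. Lemma~\ref{lem:vertex} is the compact case of the bound of \citet{hoffman}. Combining that bound with strong convexity in some of the variables is an idea of \citet{luo}; see \citet{tseng} for variational inequalities and \citet{melcher} for convex-concave problems. Deducing a linear rate from tail sums is a familiar device, e.g., in \citet{carstensen}. What we add is the use of Lemma~\ref{lem:mono} to apply these tools directly to the non-convex resilient problem, with a different norm for each saddle point.

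\section{RESILIENT CONSTRAINED MDP}\label{sec:mdp}

We work in the setting of \citet{dhr}. The state and action spaces $S$ and $A$ are finite, $P$ is the transition kernel, $\gamma\in[0,1)$ is the discount factor, and $H:=1/(1-\gamma)$. The initial distribution $\rho$ satisfies $\rho_{\min}:=\min_s\rho(s)>0$. The reward $r$ and the utilities $u_1,\dots,u_m$ take values in $[0,1]$. Given thresholds $b_i\in(0,H]$, we set $g_i:=u_i-(1-\gamma)b_i$ and $g:=(g_1,\dots,g_m)$.

Let $\Pi:=\Delta(A)^S$ be the set of policies, and write $\pi_s:=\pi(\cdot\,|\,s)$. For $f:S\times A\to\mathbb R$ and an initial distribution $\mu$, let $V_f^\pi(\mu)$ and $Q_f^\pi(s,a)$ be the discounted value functions. Let $d_\mu^\pi(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\,|\,\pi,s_0\sim\mu)$ be the state visitation distribution. We put
\[
w^\pi(s):=H\,d_\rho^\pi(s)\in[\rho(s),H],\qquad q^\pi(s,a):=w^\pi(s)\,\pi(a\,|\,s),\qquad \kappa:=\sup_\pi\norm{d_\rho^\pi/\rho}_\infty\ge1 .
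\]
Norms and distances without a subscript are Euclidean, and $\Proj_X$ is the Euclidean projection onto $X$.

We need two standard facts. The first is the performance difference lemma \citep{kakade},
\begin{equation}\label{eq:pdl}
V_f^{\pi'}(\mu)-V_f^{\pi}(\mu)\;=\;H\sum_s d_\mu^{\pi'}(s)\,\ip{Q_f^\pi(s,\cdot)}{\pi'_s-\pi_s}.
\end{equation}
The second is that $\pi\mapsto q^\pi$ is a bijection from $\Pi$ onto a polytope $\mathcal Q$, with $V_f^\pi(\rho)=\ip{f}{q^\pi}$ \citep{altman}. Its inverse $\pi(a\,|\,s)=q(s,a)/\sum_{a'}q(s,a')$ is Lipschitz on $\mathcal Q$, because the denominators are at least $\rho_{\min}$.

The admissible relaxations form the set
\[
\Xi:=\{\xi\in[-H,H]^m : V_g^\pi(\rho)\ge\xi\text{ for some }\pi\in\Pi\}.
\]
It is the projection of a nonempty polytope in the variables $(q,\xi)$, and hence a polytope. Given a relaxation cost $h$, the resilient problem is
\begin{equation}\label{eq:problem}
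\maximize_{\pi\in\Pi,\ \xi\in\Xi}\ \ V_r^\pi(\rho)-h(\xi)\qquad\text{subject to}\quad V_g^\pi(\rho)\ge\xi ,
\end{equation}
with optimal value $V_h^\star$.

\begin{assumption}[Cost and Strict Feasibility]\label{as}
The cost $h$ is differentiable. On $\Xi$, it is $\sigma$-strongly convex with $\sigma>0$ and $\nabla h$ is $L_h$-Lipschitz. Moreover, $V_g^{\bar\pi}(\rho)-\bar\xi\ge c\mathbf 1$ for some $(\bar\pi,\bar\xi)\in\Pi\times\Xi$ and $c>0$.
\end{assumption}

Assumption~\ref{as} is in force throughout. Let $C_h:=(V_h^\star-V_r^{\bar\pi}(\rho)+h(\bar\xi))/c$ and $\Lambda:=[0,2C_h]^m$. We write $z=(\pi,\xi,\lambda)$ for a point of $Z:=\Pi\times\Xi\times\Lambda$. The Lagrangian is
\[
\mathcal L(\pi,\xi;\lambda):=\ell(\pi,\xi;\lambda)-h(\xi),\qquad\text{where}\quad \ell(\pi,\xi;\lambda):=V_{r+\lambda^\top g}^\pi(\rho)-\lambda^\top\xi .
\]
Let $Z^\star\subseteq Z$ be its set of saddle points, where $(\pi,\xi)$ maximizes and $\lambda$ minimizes. Let $\Pi^\star$, $\Xi^\star$, and $\Lambda^\star$ be the sets of their components. In the variables $(q,\xi,\lambda)$, the Lagrangian is continuous and concave-convex on compact convex sets. So $Z^\star$ is compact, and it is nonempty by the minimax theorem.

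\section{STRUCTURE OF SADDLE POINTS}\label{sec:structure}

We describe the update direction in Section~\ref{sec:mono} and derive an error bound from it in Section~\ref{sec:eb}. Neither result involves the iterates.

\subsection{Monotonicity via Reweighting}\label{sec:mono}

ResOPG-PD moves against the vector field
\[
F(z):=\big(-Q^\pi_{r+\lambda^\top g},\ \ \nabla h(\xi)+\lambda,\ \ V_g^\pi(\rho)-\xi\big).
\]
A vector $x$ of this shape has a block $x_s$ for each state and two further blocks $x_\xi$ and $x_\lambda$. Each policy $\pi$ defines an inner product, whose norm is comparable to the Euclidean one:
\begin{equation}\label{eq:norm}
\ip{x}{y}_\pi:=\sum_s w^\pi(s)\ip{x_s}{y_s}+\ip{x_\xi}{y_\xi}+\ip{x_\lambda}{y_\lambda},
\qquad \rho_{\min}\norm{x}^2\le\norm{x}_\pi^2\le H\norm{x}^2 .
\end{equation}
The set $Z$ is a product of convex sets, one for each block, so $\Proj_Z$ acts block by block. The usual properties of a projection therefore hold for all of these inner products at once. For any $\pi\in\Pi$, $z'\in Z$, and vectors $y,y'$,
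\begin{equation}\label{eq:proj}
\ip{y-\Proj_Z(y)}{z'-\Proj_Z(y)}_\pi\le0,\qquad \norm{\Proj_Z(y)-\Proj_Z(y')}_\pi\le\norm{y-y'}_\pi .
\end{equation}
To compare $z$ with $z'=(\pi',\xi',\lambda')$, we use the weights of $\pi'$:
\[
\Gamma(z,z'):=\ip{F(z)}{z-z'}_{\pi'} .
\]
Lemma~\ref{lem:mono} evaluates this quantity exactly. It is proved in Appendix~\ref{app:mono}.

\begin{lemma}[Reweighted Monotonicity]\label{lem:mono}
For all $z,z'\in Z$,
\begin{equation}\label{eq:id}
\Gamma(z,z')=\ell(\pi',\xi';\lambda)-\ell(\pi,\xi;\lambda')+\ip{\nabla h(\xi)}{\xi-\xi'} .
\end{equation}
Moreover, (i) $z\in Z^\star$ if and only if $\Gamma(z,z')\le0$ for all $z'\in Z$; (ii) $\Gamma(z,z^\star)\ge\sigma\norm{\xi-\xi^\star}^2$ for all $z\in Z$ and $z^\star\in Z^\star$.
\end{lemma}

Applying (i) and (ii) to a pair of saddle points shows that all saddle points share one relaxation $\xi^\star$. Their policies and multipliers may differ.

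\subsection{Error Bound}\label{sec:eb}

If $z=\Proj_Z(y)$, then $y-z$ is normal to $Z$ at $z$. Lemma~\ref{lem:eb} says that $z$ is close to $Z^\star$ whenever a normal vector nearly cancels $F(z)$. It is proved in Appendix~\ref{app:eb}.

\begin{lemma}[Linear Error Bound]\label{lem:eb}
There is a problem-dependent constant $K$ such that, for every vector $y$ and every $\eta>0$, the point $z=\Proj_Z(y)$ satisfies
\[
\dist(z,Z^\star)\;\le\;K\,\norm{F(z)+(y-z)/\eta}.
\]
\end{lemma}

The idea is to replace $\nabla h(\xi)$ by $\nabla h(\xi^\star)$ in \eqref{eq:id}. This makes the problem polyhedral in $(q,\xi,\lambda)$, and Lemma~\ref{lem:mono}(ii) controls the error of the replacement.

\section{CONVERGENCE OF RESILIENT POLICY LEARNING}\label{sec:conv}

We state the main theorem in Section~\ref{sec:alg} and make its stepsize explicit in Section~\ref{sec:step}.

\subsection{ResOPG-PD Method}\label{sec:alg}

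In our notation, the six updates of ResOPG-PD \citep[Algorithm~2]{dhr} read\footnote{The two dual updates are printed there with $\arg\max$. They are minimizations, and are treated as such in the analysis there.}
\begin{equation}\label{eq:alg}
z_t=\Proj_Z\big(\hat z_t-\eta F(z_{t-1})\big),\qquad \hat z_{t+1}=\Proj_Z\big(\hat z_t-\eta F(z_t)\big),\qquad t\ge1 .
\end{equation}
The starting point $z_0=\hat z_1$ has the uniform policy and $\xi=\lambda=0$. Our proof allows any start for which $F(z_0)$ is defined, so $0$ need not belong to $\Xi$. Let $L>0$ be any constant such that
\begin{equation}\label{eq:lip}
\norm{F(z)-F(z')}_{\pi^\star}\le L\norm{z-z'}_{\pi^\star}\qquad\text{for all }z,z'\in Z\text{ and }\pi^\star\in\Pi^\star .
\end{equation}
One exists by \eqref{eq:norm}, since value functions are smooth on the compact convex set $\Pi$ and $\nabla h$ is Lipschitz. We denote the prediction step and the prediction error by
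\[
p_t:=z_t-\hat z_t,\qquad e_t:=\eta\big(F(z_t)-F(z_{t-1})\big).
\]
The standard inequality for optimistic steps holds at each saddle point in that point's own norm; see Appendix~\ref{app:step}.

\begin{lemma}[One-Step Descent]\label{lem:step}
Let $z^\star\in Z^\star$, $\theta:=4\eta^2L^2$, and $\Phi_t:=\norm{\hat z_t-z^\star}_{\pi^\star}^2+\norm{e_{t-1}}_{\pi^\star}^2$. For $t\ge2$,
\begin{align}
2\norm{e_t}_{\pi^\star}^2&\;\le\;\theta\,\big(\norm{p_t}_{\pi^\star}^2+\norm{e_{t-1}}_{\pi^\star}^2\big),\label{eq:err}\\
\Phi_{t+1}&\;\le\;\Phi_t-(1-\theta)\big(\norm{p_t}_{\pi^\star}^2+\norm{e_{t-1}}_{\pi^\star}^2\big).\label{eq:descent}
\end{align}
\end{lemma}

By Lemma~\ref{lem:step}, the current distance to $Z^\star$ and the last prediction error control all future steps. By Lemma~\ref{lem:eb}, the current step controls that distance. Together they give Theorem~\ref{thm:main}, which is proved in Appendix~\ref{app:main}.

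\begin{theorem}[Linear Last-Iterate Convergence]\label{thm:main}
Suppose that Assumption~\ref{as} holds, $\rho_{\min}>0$, and $0<\eta<1/(2L)$. Then there are a saddle point $z^\infty\in Z^\star$ and constants $C>0$ and $M>1$, independent of $t$, such that the iterates \eqref{eq:alg} satisfy
\[
\norm{\hat z_t-z^\infty}^2\;\le\;C\,(1-1/M)^t\qquad\text{for all }t\ge1 .
\]
In particular, for every $\pi^\star\in\Pi^\star$ and $t\ge1$,
\begin{multline}\label{eq:original}
\frac1{2(1-\gamma)}\sum_s d_\rho^{\pi^\star}(s)\,\norm{\Proj_{\Pi^\star}(\hat\pi_t(\cdot\,|\,s))-\hat\pi_t(\cdot\,|\,s)}^2\\
+\frac12\norm{\Proj_{\Xi^\star}(\hat\xi_t)-\hat\xi_t}^2+\frac12\norm{\Proj_{\Lambda^\star}(\hat\lambda_t)-\hat\lambda_t}^2\;\le\;\frac{HCM}{2t}.
\end{multline}
\end{theorem}

Inequality \eqref{eq:original} is the conclusion of \citet[Theorem~4]{dhr}, here without the hypothesis that $d_\rho^{\pi^\star}$ is the same for all $\pi^\star\in\Pi^\star$. As in that theorem, the constants depend on the problem and on $\eta$. The linear rate also lowers the $O(1/\epsilon^2)$ iteration count of their Corollary~3; see Appendix~\ref{app:cor}.

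\begin{cor}[Optimality Gap and Constraint Violation]\label{cor}
In the setting of Theorem~\ref{thm:main}, let $C_h>0$. For $\epsilon\in(0,1/2)$ and all $t$ beyond a threshold of order $\log(1/\epsilon)$,
\[
\big|V_h^\star-V_r^{\hat\pi_t}(\rho)+h(\hat\xi_t)\big|\le\epsilon,\qquad \norm{[\hat\xi_t-V_g^{\hat\pi_t}(\rho)]_+}\le\epsilon .
\]
If $h$ is non-increasing in each coordinate on $\Xi$, the positive part can be dropped.
\end{cor}

\subsection{Explicit Stepsize}\label{sec:step}

The proof of Theorem~\ref{thm:main} does not need a formula for $L$. Lemma~\ref{lem:lip} supplies one, and is proved in Appendix~\ref{app:lip}.

\begin{lemma}[Lipschitz Constant]\label{lem:lip}
Let
\[
\alpha^2:=\frac{\gamma^2|A|^2H^5(1+2mC_h)^2}{\rho_{\min}},\qquad \beta^2:=m|A|\kappa H^4,\qquad \bar\iota:=\max\{3,\ L_h^2+1,\ \alpha^2+\beta^2\}.
\]
Then \eqref{eq:lip} holds with some $L<\sqrt{2\bar\iota}$. Hence Theorem~\ref{thm:main} applies whenever $0<\eta\le1/(2\sqrt{2\bar\iota})$.
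\end{lemma}

We compare this with the threshold $\eta_{\max}$ of \citet[Appendix~C.3]{dhr}. That threshold is a minimum of six terms, one of which involves a non-explicit constant. It satisfies $\eta_{\max}\le\min\{1/5,\,1/(2\sqrt{2\iota})\}$, where $2\iota$ is their estimate of $L^2$ and
\[
\iota\;\ge\;\max\Big\{L_h^2+1,\ \ \frac{2|A|^2\kappa H^2}{\rho_{\min}}\,G+m|A|\kappa^2H^5\Big\}.
\]
The factor we call $G$ is printed as $\gamma H^2(1+mC_h^2)$, which reflects two slips in the proof of their Lemma~9. The constant $\gamma H^2$ of their Lemma~15 is applied to a squared norm without being squared. Also, $\norm{\lambda}$ is bounded by $C_h$, although it reaches $2\sqrt m\,C_h$ on $\Lambda$. With these repaired, their computation gives $G=\gamma^2H^4(1+4m^2C_h^2)$.

For this $G$ we have $\iota\ge\alpha^2+\beta^2$, because $(1+2mC_h)^2\le2(1+4m^2C_h^2)$ and $\kappa,H\ge1$. Since also $1/5<1/(2\sqrt6)$, \emph{Theorem~\ref{thm:main} covers every $\eta\le\eta_{\max}$.} It does so even with the printed $G$ when $2\kappa\ge(1+4m)\gamma H$, because $(1+2mC_h)^2\le(1+4m)(1+mC_h^2)$. We make no claim about stepsizes $\eta\ge1/(2L)$ that the uncorrected formula may admit in other cases.

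\section{CONCLUDING REMARKS}

We have shown that ResOPG-PD converges linearly to a saddle point, whether or not the optimal visitation distribution is unique. The argument needs the MDP only through the identity \eqref{eq:id}, the polytope of occupancy measures, and Lipschitz continuity. The rate depends on the constant $K$, which comes from the vertices of a polytope and can be large. Bounding $K$ for natural classes of problems and allowing sampled value functions are left for future work.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs in Section~\ref{sec:structure}}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Applying \eqref{eq:pdl} to the policy blocks gives
\[
\Gamma(z,z')=\big[V^{\pi'}_{r+\lambda^\top g}(\rho)-V^{\pi}_{r+\lambda^\top g}(\rho)\big]+\ip{\nabla h(\xi)+\lambda}{\xi-\xi'}+\ip{V_g^\pi(\rho)-\xi}{\lambda-\lambda'},
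\]
which rearranges to \eqref{eq:id}.

(i) Each of these three terms depends on one component of $z'$, and vanishes when that component agrees with $z$. So $\Gamma(z,\cdot)\le0$ on $Z$ exactly when each term is always nonpositive. This says that $\pi$ maximizes $V_{r+\lambda^\top g}(\rho)$ over $\Pi$, that $\xi$ minimizes the convex function $h+\ip{\lambda}{\cdot}$ over $\Xi$, and that $\lambda$ minimizes $\mathcal L(\pi,\xi;\cdot)$ over $\Lambda$. Since $\mathcal L$ is separable in $\pi$ and $\xi$, these are the saddle-point conditions.

(ii) By (i), $\Gamma(z^\star,z)\le0$. When we add \eqref{eq:id} for the two orders of the arguments, the $\ell$-terms cancel. Thus
\[
\Gamma(z,z^\star)\ge\Gamma(z,z^\star)+\Gamma(z^\star,z)=\ip{\nabla h(\xi)-\nabla h(\xi^\star)}{\xi-\xi^\star}\ge\sigma\norm{\xi-\xi^\star}^2 .\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:eb}}\label{app:eb}

Let $\delta:=\dist(z,Z^\star)$, $v:=F(z)+(y-z)/\eta$, and $\varepsilon:=\norm{v}$. By \eqref{eq:proj} and \eqref{eq:norm},
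\begin{equation}\label{eq:res}
\Gamma(z,z')\le\ip{v}{z-z'}_{\pi'}\le H\varepsilon\norm{z-z'}\qquad\text{for all }z'\in Z .
\end{equation}
Take $z'$ to be a saddle point nearest to $z$. Then Lemma~\ref{lem:mono}(ii) gives
\begin{equation}\label{eq:xi}
\norm{\xi-\xi^\star}\le\sqrt{H\varepsilon\delta/\sigma}.
\end{equation}

Next, define on all of $Z$ the function
\[
\phi(z):=\norm{\xi-\xi^\star}_\infty+\max_{z'\in Z}\Big\{\ell(\pi',\xi';\lambda)-\ell(\pi,\xi;\lambda')+\ip{\nabla h(\xi^\star)}{\xi-\xi'}\Big\}.
\]
The maximum is nonnegative, as $z'=z$ shows. By \eqref{eq:id}, $\phi(z)=0$ if and only if $\xi=\xi^\star$ and $\Gamma(z,\cdot)\le0$. By Lemma~\ref{lem:mono}, the zero set of $\phi$ is therefore $Z^\star$.

Pass to the variables $x=(q^\pi,\xi,\lambda)$, which range over the polytope $X:=\mathcal Q\times\Xi\times\Lambda$. Since $\ell(\pi,\xi;\lambda)=\ip{r+\lambda^\top g}{q^\pi}-\lambda^\top\xi$, the expression in braces is affine in $x$ for fixed $x'$, and affine in $x'$ for fixed $x$. The maximum can thus be taken over the vertices of $X$, and $\phi$ is a maximum of finitely many affine functions of $x$. We apply Lemma~\ref{lem:vertex} and return to policies by the Lipschitz map $q^\pi\mapsto\pi$. This gives $\delta\le K_0\,\phi(z)$, with $K_0$ depending only on the problem.

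Let $D$ be the diameter of $Z$. The expression in braces differs from $\Gamma(z,z')$ by at most $L_hD\norm{\xi-\xi^\star}$. So \eqref{eq:res} yields $\phi(z)\le HD\varepsilon+(1+L_hD)\norm{\xi-\xi^\star}$. Set $K_1:=K_0HD$ and $K_2:=K_0(1+L_hD)\sqrt{H/\sigma}$. By \eqref{eq:xi},
\[
\delta\;\le\;K_1\varepsilon+K_2\sqrt{\varepsilon\delta}\;\le\;K_1\varepsilon+\tfrac12K_2^2\,\varepsilon+\tfrac12\delta .
\]
The lemma follows with $K:=2K_1+K_2^2$. \qed

\section{Proofs in Section~\ref{sec:conv}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

All norms and inner products in this proof carry the subscript $\pi^\star$. The points $\hat z_t$ and $z_{t-1}$ are projections of two vectors that differ by $e_{t-1}$, so $\norm{\hat z_t-z_{t-1}}\le\norm{e_{t-1}}$. Hence
\[
\norm{e_t}\le\eta L\norm{z_t-z_{t-1}}\le\eta L\big(\norm{p_t}+\norm{e_{t-1}}\big),
\]
and squaring gives \eqref{eq:err}.

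Apply the first inequality of \eqref{eq:proj} to the projection defining $\hat z_{t+1}$ with $z'=z^\star$, and to the one defining $z_t$ with $z'=\hat z_{t+1}$. Using $2\ip{a}{b}=\norm{a}^2+\norm{b}^2-\norm{a-b}^2$, we obtain
\begin{align*}
\norm{\hat z_{t+1}-z^\star}^2-\norm{\hat z_t-z^\star}^2+\norm{\hat z_{t+1}-\hat z_t}^2&\le2\eta\ip{F(z_t)}{z^\star-\hat z_{t+1}},\\
\norm{p_t}^2+\norm{\hat z_{t+1}-z_t}^2-\norm{\hat z_{t+1}-\hat z_t}^2&\le2\eta\ip{F(z_{t-1})}{\hat z_{t+1}-z_t}.
\end{align*}
We add these and use $\Gamma(z_t,z^\star)\ge0$ from Lemma~\ref{lem:mono}(ii):
\begin{align*}
\norm{\hat z_{t+1}-z^\star}^2-\norm{\hat z_t-z^\star}^2+\norm{p_t}^2
&\le-2\eta\,\Gamma(z_t,z^\star)+2\ip{e_t}{z_t-\hat z_{t+1}}-\norm{z_t-\hat z_{t+1}}^2\\
&\le\norm{e_t}^2 .
\end{align*}
Thus $\Phi_{t+1}-\Phi_t\le2\norm{e_t}^2-\norm{p_t}^2-\norm{e_{t-1}}^2$, and \eqref{eq:err} gives \eqref{eq:descent}. \qed

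\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $\theta=4\eta^2L^2<1$. Let $\chi:=H/\rho_{\min}\ge1$. For $t\ge2$ define, in the Euclidean norm,
\[
\zeta_t:=\norm{p_t}^2+\norm{e_{t-1}}^2,\qquad E_t:=\sum_{k\ge t}\zeta_k .
\]
By \eqref{eq:err} and \eqref{eq:norm}, $\norm{p_t}+\norm{e_t}\le2\sqrt{\chi\zeta_t}$.

Apply Lemma~\ref{lem:eb} with $y=\hat z_t-\eta F(z_{t-1})$. Then $z=z_t$ and $F(z)+(y-z)/\eta=(e_t-p_t)/\eta$. So
\begin{equation}\label{eq:dist}
\dist(\hat z_t,Z^\star)\le\norm{p_t}+\frac K\eta\norm{e_t-p_t}\le N\sqrt{\zeta_t},\qquad N:=1+\frac{2K\sqrt\chi}{\eta}.
\end{equation}

Now fix $t\ge2$ and let $z^\star$ be a saddle point nearest to $\hat z_t$. Sum \eqref{eq:descent} for this $z^\star$ over all steps $k\ge t$. By \eqref{eq:norm} and \eqref{eq:dist},
\[
(1-\theta)\,\rho_{\min}\,E_t\;\le\;\Phi_t\;\le\;H(N^2+1)\,\zeta_t .
\]
In other words, $E_t\le M\zeta_t<\infty$ with $M:=\chi(N^2+1)/(1-\theta)$. This inequality no longer mentions $z^\star$, and it holds for every $t\ge2$. Therefore
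\[
E_{t+1}=E_t-\zeta_t\le(1-1/M)\,E_t .
\]

Since $\Proj_Z$ is nonexpansive, $\norm{\hat z_{t+1}-\hat z_t}\le\norm{e_t}+\norm{p_t}\le2\sqrt{\chi E_t}$. Summing a geometric series shows that $\hat z_t$ has a limit $z^\infty$, with $\norm{\hat z_t-z^\infty}^2\le C(1-1/M)^t$ for some $C$. By \eqref{eq:dist}, $z^\infty\in Z^\star$.

Finally, the components of $z^\infty$ lie in $\Pi^\star$, $\Xi^\star$, and $\Lambda^\star$, and $d_\rho^{\pi^\star}\le1$. So the left side of \eqref{eq:original} is at most $\frac H2\norm{\hat z_t-z^\infty}^2$, whether $\Proj_{\Pi^\star}$ is taken state by state or on the whole policy. The bound $(1-1/M)^t\le M/t$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

We first check that each saddle point $z^\star$ solves \eqref{eq:problem}. Let $J:=V_r^{\pi^\star}(\rho)-h(\xi^\star)$ and $\nu:=\norm{[\xi^\star-V_g^{\pi^\star}(\rho)]_+}_1$. Problem \eqref{eq:problem} is a strictly feasible concave program in $(q,\xi)$. By Slater's theorem, some $\lambda^\circ\ge0$ satisfies $\mathcal L(\cdot,\cdot;\lambda^\circ)\le V_h^\star$ on $\Pi\times\Xi$. Evaluating at $(\bar\pi,\bar\xi)$ gives $\norm{\lambda^\circ}_1\le C_h$. Evaluating at $(\pi^\star,\xi^\star)$ then gives $J-C_h\nu\le V_h^\star$. On the other hand,
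\[
V_h^\star\le\max_{\pi,\xi}\mathcal L(\pi,\xi;\lambda^\star)=\min_{\lambda\in\Lambda}\mathcal L(\pi^\star,\xi^\star;\lambda)=J-2C_h\nu .
\]
Hence $\nu=0$ and $J=V_h^\star$.

If $h$ is non-increasing in each coordinate, strong convexity makes it strictly decreasing in each. A slack constraint would then let us raise $\xi_i^\star$ and improve the objective, so $\xi^\star=V_g^{\pi^\star}(\rho)$.

Each quantity in the corollary is thus a Lipschitz function on $Z$ that vanishes at $z^\infty$, evaluated at $\hat z_t$. The claim follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

Fix $z,z'\in Z$ and $\pi^\star\in\Pi^\star$. Let
\[
x_1:=\Big(\sum_s w^{\pi^\star}(s)\norm{\pi_s-\pi_s'}^2\Big)^{1/2},\qquad x_2:=\norm{\xi-\xi'},\qquad x_3:=\norm{\lambda-\lambda'} .
\]
If $f$ takes values in an interval of length $R$, then $Q_f^\pi$ takes values in one of length $HR$. The entries of $\pi'_s-\pi_s$ sum to zero, so $|\ip{Q_f^\pi(s,\cdot)}{\pi'_s-\pi_s}|\le\frac12HR\sqrt{|A|}\,\norm{\pi_s-\pi_s'}$. By \eqref{eq:pdl}, Jensen's inequality, and $\rho\le w^{\pi^\star}$,
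\begin{equation}\label{eq:val}
|V_f^\pi(\mu)-V_f^{\pi'}(\mu)|\le\tfrac12H^2R\,\sqrt{|A|\,\norm{d_\mu^{\pi'}/\rho}_\infty}\;x_1 .
\end{equation}
With $f=g_i$, $R=1$, and $\mu=\rho$, this gives $\norm{V_g^\pi(\rho)-V_g^{\pi'}(\rho)}\le\frac12\beta x_1$.

Next, $Q_f^\pi(s,a)=f(s,a)+\gamma V_f^\pi(P(\cdot\,|\,s,a))$. We use \eqref{eq:val} with $f=r+\lambda^\top g$ and $R=1+2mC_h$, and then change $\lambda$ to $\lambda'$ using $|Q_{g_i}^{\pi'}|\le H$. This yields
\[
\norm{Q^\pi_{r+\lambda^\top g}-Q^{\pi'}_{r+\lambda'^\top g}}_\infty\le\tfrac12\gamma H^2(1+2mC_h)\sqrt{|A|/\rho_{\min}}\;x_1+H\sqrt m\,x_3 .
\]
The weights $w^{\pi^\star}$ sum to $H$. So the weighted norm of this difference is at most $\sqrt{H|A|}$ times its maximum norm, and hence at most $\frac12\alpha x_1+\beta x_3$. By the Cauchy--Schwarz inequality,
\begin{align*}
\norm{F(z)-F(z')}_{\pi^\star}^2
&\le\big(\tfrac12\alpha x_1+\beta x_3\big)^2+\big(L_hx_2+x_3\big)^2+\big(\tfrac12\beta x_1+x_2\big)^2\\
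&\le\tfrac54(\alpha^2+\beta^2)\,x_1^2+\big(2L_h^2+\tfrac54\big)\,x_2^2+\big(\tfrac54\beta^2+2\big)\,x_3^2 .
\end{align*}
Each of the three coefficients is strictly less than $2\bar\iota$, and we take $L^2$ to be the largest. \qed

\section{A Useful Lemma}

\begin{lemma}[Hoffman's Bound on a Polytope]\label{lem:vertex}
Let $X$ be a polytope. Let $\phi:X\to[0,\infty)$ be a maximum of finitely many affine functions, with nonempty zero set $X_0$. Then there is a constant $B$ such that $\dist(x,X_0)\le B\,\phi(x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
The set $Y:=\{(x,\tau):x\in X,\ \phi(x)\le\tau\le\max_X\phi\}$ is a polytope. It has finitely many vertices, and those with $\tau=0$ have $x\in X_0$. So some $B$ makes $\dist(x,X_0)-B\tau$ nonpositive at every vertex. This function is convex because $X_0$ is convex, so it is nonpositive on all of $Y$. Take $\tau=\phi(x)$.
\end{proof}

\end{document}
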